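# A sharp condition number threshold for local convergence of the trapezoidal and related generalized Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature-based generalized Newton methods minimize a function with a Lipschitz gradient by averaging generalized Hessians along the Newton step. We ask how their local behaviour depends on the rule. We assume that the gradient is semismooth and that all generalized Hessians at the minimizer have their spectra in $[\mu,\kappa\mu]$, where $\mu>0$ and $\kappa>1$. For rules with nonnegative weights and weight $w\le 1/2$ at the end of the step, the worst case depends only on $\kappa$ and $w$. If $w=0$, the convergence is superlinear. If $w>0$, local convergence is guaranteed if and only if $\kappa$ is below an explicit threshold, and below it we find the exact worst-case linear rate. The threshold is about $6.259$ for the trapezoidal rule and $23.08$ for Simpson's rule. In particular, the trapezoidal method, which has been described as superlinearly convergent, may have cycles arbitrarily close to the minimizer.

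**Keywords:** $\mathrm{LC}^1$ optimization, generalized Newton method, B-differential, quadrature rules, worst-case rate of convergence.

**2020 Mathematics Subject Classification:** 49M15, 65K10, 90C30.

## 1. Introduction

We study the unconstrained problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is an $\mathrm{LC}^1$ function, that is, its gradient $F=\nabla f$ exists and is locally Lipschitz. Augmented Lagrangians are standard examples. Without strict complementarity, their second derivative typically jumps at the minimizer itself.

The generalized Newton method of Qi and Sun [11] and Qi [10] moves from $x^{(k)}$ to

$$z^{(k)}=x^{(k)}-(V_x^{(k)})^{-1}F(x^{(k)}),\qquad V_x^{(k)}\in\partial_BF(x^{(k)}), \tag{2}$$

where $\partial_BF$ is the B-differential. A quadrature-based method uses $z^{(k)}$ only as a predictor. Fix a rule on $[0,1]$ with nodes $0\le t_1<\dots<t_\ell<1$ of weights $w_i>0$, and with weight $w\ge0$ at the node $1$, where $w+\sum_iw_i=1$. The next iterate is

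$$x^{(k+1)}=x^{(k)}-\Big[\sum_{i=1}^\ell w_iV_i^{(k)}+wV_z^{(k)}\Big]^{-1}F(x^{(k)}), \tag{3}$$

where $V_i^{(k)}\in\partial_BF((1-t_i)x^{(k)}+t_iz^{(k)})$ and $V_z^{(k)}\in\partial_BF(z^{(k)})$. We always assume $w\le1/2$, which holds whenever the rule is exact for linear functions. The midpoint, Simpson and trapezoidal rules have $w=0$, $1/6$ and $1/2$, respectively.

For smooth equations such methods were developed in [16, 6, 3], and they can have order three. Śmietański carried them over to nonsmooth equations [13] and to problem (1) [14]. Theorem 3.2 of [14] gives superlinear convergence of the midpoint method. The abstract and Remark 3.3 of that paper assert the same for the trapezoidal method, without proof.

However, $z^{(k)}$ is much closer to the solution than $x^{(k)}$, and it may lie in a different direction from the solution. So $V_z^{(k)}$ need not be related to $F(x^{(k)})$ at all. This raises a question: *how much weight can a rule give to its last node before local convergence is lost?*

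We answer it for semismooth gradients (more generally, under Assumption A below), when the elements of $\partial_BF(x^*)$ at the minimizer $x^*$ have their spectra in $[\mu,\kappa\mu]$ with $\mu>0$ and $\kappa>1$. Superlinear convergence holds for all such functions if and only if $w=0$. For $0<w\le1/2$, local convergence holds for all such functions if and only if $\kappa<\kappa^*(w)$, where

$$\kappa^*(w)=\min_{s>1}\left\{1+s+\frac{1}{4w}\left(b(s)+\sqrt{b(s)^2+\frac{64w(1-w)s^2}{s-1}}\right)\right\},\qquad b(s)=(1-2w)\frac{s(s+3)}{s-1}-1. \tag{4}$$

Below the threshold we determine the exact worst-case R-linear factor. The upper bounds hold in every dimension, and three variables suffice for the lower bounds.

Kummer [8] showed that Newton's method can cycle near a regular zero of a Lipschitz function which is not semismooth. In our examples Newton's method converges superlinearly, and the quadrature causes the failure. Generalized Hessians taken at other points also occur in the lazy method of [1]. That method is regularized, and its superlinear convergence is proved under additional conditions of Dennis–Moré type. Our approach is inspired by performance estimation [5], which has been applied to Newton-type methods for smooth functions in [4, 12]. From this area we borrow two ideas: Lyapunov functions built from quadratic terms and function values [15], and cycles as certificates of failure [7]. We know of no earlier threshold or exact linear rate for (3).

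Section 2 contains the assumptions and three elementary lemmas. In Section 3 we prove the convergence results and derive (4). In Section 4 we construct the functions which show that these results are sharp. Section 5 gives numerical values of the threshold and an example with an augmented Lagrangian.

## 2. Preliminaries

Let $D_F$ be the set where $F$ is differentiable, and let $JF$ be its Jacobian. The *B-differential* $\partial_BF(x)$ consists of all limits of $JF(y)$ as $y\to x$ in $D_F$. It is nonempty, compact and upper semicontinuous in $x$, see [2, 10]. Its elements are symmetric, because $F$ is a gradient. We use the following condition from [9, 14].

**Assumption A.** *The function $F$ satisfies A at $x^*$ if*

$$F(y)-F(x^*)-V(y-x^*)=o(\|y-x^*\|)\quad\text{as } y\to x^*, \tag{5}$$

*uniformly in $V\in\partial_BF(y)$. It satisfies A with degree $p\in(0,1]$ if the remainder is $O(\|y-x^*\|^{1+p})$.*

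For a directionally differentiable $F$, Assumption A is equivalent to *semismoothness*, and A with degree 1 to *strong semismoothness* [11].

For $\kappa>1$, let $\mathcal F_\kappa$ be the class of $\mathrm{LC}^1$ functions $f$, in any number of variables and with a given stationary point $x^*$, such that $F$ satisfies A at $x^*$ and, for some $\mu>0$,

$$\mu I\preceq V\preceq\kappa\mu I\quad\text{for all }V\in\partial_BF(x^*). \tag{6}$$

We call the method (3) *locally convergent* for $f$ if, for all starting points near $x^*$ and all choices of the matrices, it is well-defined and converges to $x^*$. The method is invariant under translations and under scaling of $f$. In the proofs we therefore take $x^*=0$, $f(0)=0$ and $\mu=1$.

Notation: $\|\cdot\|$ is the Euclidean norm, $S(x,\delta)$ is the open ball with center $x$ and radius $\delta$, and $e_i$ are the coordinate vectors. We put $\Delta=\kappa-1$ and denote by $\mathcal M_\kappa$ the set of symmetric matrices with spectrum in $[1,\kappa]$.

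**Lemma 2.1.** *Let $f\in\mathcal F_\kappa$ and fix $t>0$. Then, as $x\to0$,*

$$F(tx)=tF(x)+o(\|x\|),\qquad f(tx)=t^2f(x)+o(\|x\|^2). \tag{7}$$

*If A holds with degree $p$, the first remainder is $O(\|x\|^{1+p})$.*

*Proof.* Let $\varepsilon(\delta)$ be the supremum of $\|JF(y)y-F(y)\|/\|y\|$ over $y\in D_F$ with $0<\|y\|\le\delta$. By (5), $\varepsilon(\delta)\to0$ as $\delta\to0$. By the theorems of Rademacher and Fubini, for almost every $x$ we have $sx\in D_F$ for almost all $s>0$. For such $x$ and $s$,

$$\Big\|\frac{d}{ds}\frac{F(sx)}{s}\Big\|=\frac{\|JF(sx)sx-F(sx)\|}{s^2}\le\frac{\varepsilon(s\|x\|)\|x\|}{s}.$$

Integration between $1$ and $t$, together with the continuity of $F$, gives for all small $x$

$$\|F(tx)-tF(x)\|\le t|\ln t|\,\varepsilon((1+t)\|x\|)\,\|x\|.$$

This proves both claims about $F$. The claim about $f$ follows from the identity $f(tx)-t^2f(x)=t\int_0^1\langle F(tsx)-tF(sx),x\rangle\,ds$. □

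The next two facts are standard.

**Lemma 2.2.** *A matrix $B\in\mathcal M_\kappa$ with $Bu=h$ exists if and only if*

$$\langle h-u,\kappa u-h\rangle\ge0. \tag{8}$$

*If the inequality is strict, $B$ can be chosen with spectrum in $(1,\kappa)$.*

*Proof.* Inequality (8) says that $\|h-\frac{\kappa+1}2u\|\le\frac\Delta2\|u\|$, so it is necessary. If it holds, then $h-\frac{\kappa+1}{2}u=\theta Ru$ for a symmetric orthogonal matrix $R$ and some $\theta\in[0,\Delta/2]$, with $\theta<\Delta/2$ in the strict case. Take $B=\frac{\kappa+1}2I+\theta R$. □

**Lemma 2.3.** *Let a matrix $L$ have a simple eigenvalue $r_0>0$ with eigenvector $d$, and let its other eigenvalues have smaller moduli. Suppose that $\Psi(x)=Lx+O(\|x\|^2)$ for small $x$ in an open cone containing $d$. If $0<r<r_0$, then there are $\delta>0$ and an open subcone $\mathcal C\ni d$ such that $\Psi(x)\in\mathcal C$ and $\|\Psi(x)\|\ge r\|x\|$ for all $x\in\mathcal C\cap S(0,\delta)$.*

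*Proof.* Write $x=\alpha d+x'$, with $x'$ in the complementary invariant subspace of $L$. Choose a norm on this subspace such that $\|Lx'\|_*\le r_1\|x'\|_*$ with $r_1<r_0$. Put $\mathcal C=\{x:\|x'\|_*<\eta\alpha\}$. For $x\in\mathcal C$, the coefficient of $d$ in $\Psi(x)$ is $r_0\alpha+O(\alpha^2)$, and the other component has norm at most $r_1\eta\alpha+O(\alpha^2)$. Also $\|\Psi(x)\|/\|x\|=r_0+O(\eta)+O(\alpha)$. It suffices to choose first $\eta$ and then $\delta$ small. □

## 3. Convergence of quadrature-based generalized Newton methods

We write one step of (2)–(3) as $x\mapsto z\mapsto x^+$. All remainders below refer to $x\to0$ and are uniform in the choice of the matrices. First we show that every node other than $1$ supplies a good Newton matrix for $x$.

**Lemma 3.1.** *Let $f\in\mathcal F_\kappa$. For small $x$ the step is well-defined, and $\bar V=(1-w)^{-1}\sum_iw_iV_i$ satisfies*

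$$\bar Vx=F(x)+o(\|x\|). \tag{9}$$

*If A holds with degree $p$, the remainder is $O(\|x\|^{1+p})$.*

*Proof.* By (6) and upper semicontinuity, the elements of $\partial_BF(y)$ are within $o(1)$ of the convex set $\mathcal M_\kappa$ as $y\to0$. So they and their convex combinations have uniformly bounded inverses. By (5), $z=V_x^{-1}(V_xx-F(x))=o(\|x\|)$. Put $y_i=(1-t_i)x+t_iz$. Using (5), the Lipschitz property and Lemma 2.1, we get

$$(1-t_i)V_ix=V_iy_i+o(\|x\|)=F(y_i)+o(\|x\|)=(1-t_i)F(x)+o(\|x\|).$$

Since $t_i<1$, this gives (9). With degree $p$, each remainder is $O(\|x\|^{1+p})$. □

**Proposition 3.2.** *If $w=0$, then for every $\kappa>1$ and $f\in\mathcal F_\kappa$ the method (3) is locally and superlinearly convergent. If A holds with degree $p$, the order is at least $1+p$.*

*Proof.* We have $x^+=\bar V^{-1}(\bar Vx-F(x))$, so Lemma 3.1 applies. □

For the midpoint rule this conclusion is stated in [14, Theorem 3.2].

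From now on $0<w\le1/2$, and

$$\gamma=\frac{1-w}{w}\ge1,\qquad \rho_1=\frac{w\Delta}{1+w\Delta}<1.$$

By Lemma 3.1, a step of (3) is described to first order by

$$y=Tx,\qquad T=I-[(1-w)A+wB]^{-1}A,\qquad A,B\in\mathcal M_\kappa. \tag{10}$$

We call a triple $(A,x,y)$ with $A\in\mathcal M_\kappa$ and $x\ne0$ *admissible* if (10) holds for some $B\in\mathcal M_\kappa$. Put

$$u=x-y,\qquad v=x+\gamma y,\qquad Q=\kappa I-A.$$

Then (10) is equivalent to $Bu=Av$. By Lemma 2.2, the triple is admissible if and only if

$$\Gamma(A,x,y):=\langle Av-u,\kappa u-Av\rangle=(\kappa+1)\langle Av,u\rangle-\|Av\|^2-\kappa\|u\|^2\ge0. \tag{11}$$

The *ratio* of the triple is $r=\|y\|/\|x\|$. The largest ratio overestimates the rate in general, because successive matrices $A$ must come from the same function $f$. The steps which can be repeated turn out to be described by one more condition. We call the triple *balanced* if $\langle Qx,rx-y\rangle=0$, and define

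$$\rho=\rho(\kappa,w)=\max\Big\{\frac{\|y\|}{\|x\|}:(A,x,y)\text{ is admissible and balanced in }R^2\Big\}. \tag{12}$$

The maximum exists by compactness, since we may take $\|x\|=1$. The choice $A=I$, $B=\kappa I$ gives $y=\rho_1x$, so $\rho\ge\rho_1$.

**Lemma 3.3.** *The following statements hold.*

*(i) All eigenvalues of $T$ in (10) have modulus at most $\rho_1$.*

*(ii) If $(A,x,y)$ is admissible and $y\ne0$, then $\Gamma(A,x,ty)>0$ for $0<t<1$. Consequently, every $r\in(0,\rho]$ is the ratio of a balanced admissible triple in $R^2$, and one can have $\Gamma>0$ if $r<\rho$.*

*(iii) Every admissible ratio is at most $\rho_2:=\Delta/(2\sqrt{\gamma\kappa})$. If $\kappa\le\gamma$, it is at most $\rho_1$, and hence $\rho=\rho_1$.*

*(iv) If $\kappa>\gamma$, there is an admissible triple with ratio $\rho_2$ such that $\langle Qx,rx-y\rangle<0$ for all $r\le\rho_2$.*

*Proof.* (i) The eigenvalues of $T$ are $w(\theta-1)/(1-w+w\theta)$, where $\theta\in[1/\kappa,\kappa]$ is an eigenvalue of $A^{-1}B$. They lie between $-w\Delta/(1+(1-w)\Delta)\ge-\rho_1$ and $\rho_1$.

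(ii) The function $t\mapsto\Gamma(A,x,ty)$ is quadratic with leading coefficient $-\langle(I+\gamma A)y,(\kappa I+\gamma A)y\rangle<0$. It is nonnegative at $0$ and at $1$. Replacing $y$ by a positive multiple preserves balance.

(iii) Let $h=Bu=Av$. Inequality (8) holds for $u$ and also with $v$ in place of $u$. We add these inequalities with weights $1-\theta$ and $\theta$, where $\theta\in[0,1]$. With $q=(1-\theta)u+\theta v$ this gives

$$\kappa\|q\|^2+\kappa\theta(1-\theta)\|v-u\|^2\le(\kappa+1)\langle q,h\rangle-\|h\|^2\le\tfrac14(\kappa+1)^2\|q\|^2.$$

Since $v-u=y/w$ and $q=x+(\theta-w)y/w$, we obtain

$$2\sqrt{\kappa\theta(1-\theta)}\,\|y\|\le\Delta\|wx+(\theta-w)y\|. \tag{13}$$

The choice $\theta=w$ gives the bound $\rho_2$. If $\kappa\le\gamma$, take $\theta=1/(\kappa+1)\ge w$. Then (13) and the triangle inequality give $(1+w\Delta)\|y\|\le w\Delta\|x\|$.

(iv) Take

$$A=\mathrm{diag}(\kappa,1),\qquad x_1^2=\kappa(\kappa-\gamma),\qquad x_2^2=\kappa\gamma-1,\qquad y=\frac{\Delta}{2\gamma}\Big(-\frac{x_1}{\kappa},x_2\Big).$$

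Substitution gives $\|x\|^2=\kappa^2-1$, $\|y\|=\rho_2\|x\|$ and

$$\Gamma=\frac{(1+\gamma)\Delta^2}{4\gamma^2}\Big(\frac{\kappa\gamma-1}{\kappa}x_1^2-(\kappa-\gamma)x_2^2\Big)=0.$$

Finally, $\langle Qx,rx-y\rangle=\Delta x_2^2\big(r-\rho_2\sqrt{\kappa/\gamma}\big)<0$. □

**Lemma 3.4.** *For every $r>\rho$ there are $\lambda\in[0,1/\Delta)$ and $\varepsilon>0$ such that every admissible triple, in any dimension, satisfies*

$$\|y\|^2-r^2\|x\|^2+\lambda r\langle Qx,rx-y\rangle\le-\varepsilon\|x\|^2. \tag{14}$$

*Proof.* Let $K\subset R^2$ be the set of pairs

$$(\alpha,\beta)=\big(\|y\|^2-r^2\|x\|^2,\ r\langle Qx,rx-y\rangle\big)$$

obtained from admissible triples with $\|x\|=1$ in all dimensions. The quantities $\alpha$, $\beta$, $\Gamma$ and $\|x\|^2$ are quadratic forms in $(x,y)$, and they are additive under orthogonal direct sums. Hence $K$ is convex.

Compressing $A$ to a plane containing $x$ and $y$ keeps it in $\mathcal M_\kappa$ and preserves $\alpha$, $\beta$ and $\langle Av,u\rangle$. It does not increase $\|Av\|$, so it preserves admissibility by (11). One-dimensional triples embed in a plane. Thus $K$ is generated by triples in $R^2$, and it is compact. Moreover $(0,0)\notin K$, because $r>\rho$. The triple $(\kappa I,x,0)$ shows that $(-r^2,0)\in K$.

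We claim that $K$ does not meet $[0,\infty)^2$. Suppose it does. Then some admissible ratio is at least $r>\rho_1$. By Lemma 3.3(iii), $\kappa>\gamma$ and $r\le\rho_2$. By Lemma 3.3(iv), $K$ also contains a point with $\alpha\ge0$ and $\beta<0$. By convexity it contains a point $(\alpha_0,0)$ with $\alpha_0\ge0$, and hence also $(0,0)$. This is a contradiction.

Strict separation now gives $\lambda_1,\lambda_2\ge0$ with $\max_K(\lambda_1\alpha+\lambda_2\beta)<0$. The point $(-r^2,0)$ shows that $\lambda_1>0$, so (14) holds with $\lambda=\lambda_2/\lambda_1$. Applying (14) to $(I,x,0)$ gives $\lambda\Delta<1$. □

**Theorem 3.5.** *Let $0<w\le1/2$, $f\in\mathcal F_\kappa$ and $\rho(\kappa,w)<r<1$. Then for all $x^{(0)}$ in some neighborhood of $x^*$, and all choices of the matrices, the method (3) is well-defined and*

$$\|x^{(k)}-x^*\|\le2r^k\|x^{(0)}-x^*\|,\qquad k=0,1,\dots \tag{15}$$

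*Proof.* Take $\lambda$ and $\varepsilon$ from Lemma 3.4, and put

$$\psi(x)=\frac\kappa2\|x\|^2-f(x),\qquad \Phi(x)=\|x\|^2-\lambda\psi(x).$$

Integrating (5) along rays and using (6), we see that $\psi(x)$ lies between $0$ and $\frac\Delta2\|x\|^2$, up to $o(\|x\|^2)$. Since $0\le\lambda\Delta<1$, for small $x$ we have

$$\tfrac12\|x\|^2\le\Phi(x)\le2\|x\|^2. \tag{16}$$

Consider a step from $x\ne0$. Choose $A,B\in\mathcal M_\kappa$ within $o(1)$ of $\bar V$ and $V_z$, respectively, and define $y$ by (10). By Lemma 3.1,

$$x^+=y+o(\|x\|),\qquad \nabla\psi(x)=Qx+o(\|x\|).$$

On a ball of radius $O(\|x\|)$ about $0$, the Lipschitz constant of $F$ is at most $\kappa+o(1)$. This fact and Lemma 2.1 give

$$\begin{aligned}\psi(x^+)&\ge\psi(rx)+\langle\nabla\psi(rx),x^+-rx\rangle+o(\|x\|^2)\\&=r^2\psi(x)-r\langle Qx,rx-y\rangle+o(\|x\|^2).\end{aligned}$$

So, by (14),

$$\Phi(x^+)-r^2\Phi(x)\le\|y\|^2-r^2\|x\|^2+\lambda r\langle Qx,rx-y\rangle+o(\|x\|^2)\le-\varepsilon\|x\|^2+o(\|x\|^2).$$

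Choose $\delta>0$ such that, for $x\in S(0,\delta)$, we have $\Phi(x^+)\le r^2\Phi(x)$ and (16) holds at both $x$ and $x^+$. If $\|x^{(0)}\|<\delta/2$, induction shows that the iterates stay in $S(0,\delta)$ and satisfy (15). □

**Remark 3.6.** *The proof uses only that $V_z$ is within $o(1)$ of $\mathcal M_\kappa$. Thus Theorem 3.5 also covers averaging with an older generalized Hessian taken near $x^*$. It covers matrices from the Clarke generalized Jacobian as well, because (5) and (6) pass to convex hulls.*

We now reduce (12), in the range relevant for convergence, to a cubic inequality in one variable.

**Theorem 3.7.** *Let $0<w\le1/2$, $\rho_1<r\le1$ and $\nu=w\Delta/r$. Then $\rho(\kappa,w)\ge r$ if and only if there is $s$ with $1<s<\nu(1+\gamma r)$ and*

$$(s-1)\big(1+\nu(1+r)-s\big)\big(\nu(1+\gamma r)-s\big)\ \ge\ s\big(s-\nu(1-\gamma r)\big)\Big(1+\sqrt{1-\nu(1-r)}\Big)^2. \tag{17}$$

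*Moreover, $\rho(\kappa,w)<1$ if and only if $\kappa<\kappa^*(w)$, and $\rho(\kappa,w)>1$ if $\kappa>\kappa^*(w)$.*

*Proof.* Put $\omega=r/w$ and $\omega'=\omega-\Delta(1-r)$. Since $\rho_1<r\le1$, we have $0<\omega'\le\omega$.

Suppose that $\rho\ge r$, and take a balanced admissible triple in $R^2$ with ratio $r$. By Lemma 3.3(i), $x$ and $y$ are linearly independent. After scaling and an orthogonal change of coordinates,

$$x=(1,\tau),\qquad y=r(-1,\tau),\qquad\tau>0. \tag{18}$$

Balance means that $(Ax)_1=\kappa$. Therefore

$$A-I=\begin{pmatrix}\Delta-a&a/\tau\\a/\tau&a'\end{pmatrix},\qquad 0\le a<\Delta,\qquad a'\ge\frac{a^2}{\tau^2(\Delta-a)},$$

where the inequalities follow from $I\preceq A\preceq\kappa I$. Write $(A-I)v=(G,E/\tau)$. Then

$$G=(\Delta-a)(1-\gamma r)+a(1+\gamma r),\qquad E=a(1-\gamma r)+a'\tau^2(1+\gamma r)\ge\frac{aG}{\Delta-a}.$$

Since $v-u=\omega(-1,\tau)$ and $u=(1+r,\tau(1-r))$, formula (11) becomes

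$$\Gamma=(G-\omega)\big(\omega+\Delta(1+r)-G\big)-\Pi,\qquad \Pi=\Big(\frac E\tau+\omega\tau\Big)\Big(\frac E\tau+\omega'\tau\Big). \tag{19}$$

First we exclude $E<0$. In that case $G<0$, which forces $a<\Delta-a$ and so $|E|\le|G|$. Hence $\Pi\ge-|E|(\sqrt\omega-\sqrt{\omega'})^2\ge-\Delta|G|$. The first term of (19) is smaller than $-\Delta|G|$, so $\Gamma<0$, a contradiction.

Thus $E\ge0$ and $\Pi>0$, and (19) implies $G>\omega$. Also $G<\Delta(1+\gamma r)$, because $a<\Delta$. The inequality between the arithmetic and geometric means gives

$$\Pi\ge E\big(\sqrt\omega+\sqrt{\omega'}\big)^2\ge\frac{aG}{\Delta-a}\big(\sqrt\omega+\sqrt{\omega'}\big)^2,\qquad \frac a{\Delta-a}=\frac{G-\Delta(1-\gamma r)}{\Delta(1+\gamma r)-G}. \tag{20}$$

With $G=\omega s$ and $\Delta=\omega\nu$, the condition $\Gamma\ge0$ yields (17).

Conversely, let $s$ be as in the statement and put $G=\omega s$. Then $\Delta(1-\gamma r)<\omega<G<\Delta(1+\gamma r)$, so the formula for $G$ determines $a\in(0,\Delta)$. Define a balanced triple of the above form by

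$$\tau^2=\frac{aG}{(\Delta-a)\sqrt{\omega\omega'}},\qquad a'=\frac{a^2}{\tau^2(\Delta-a)}=\frac{a\sqrt{\omega\omega'}}{G}<a.$$

The matrix $A-I$ is positive semidefinite with trace less than $\Delta$, so $A\in\mathcal M_\kappa$. Both inequalities in (20) are now equalities. Hence (17) gives $\Gamma\ge0$, and $\rho\ge r$. If (17) is strict, then $\Gamma>0$, so $y$ can be lengthened slightly and $\rho>r$.

Finally, let $r=1$ and $\delta=\Delta-s$. Then the conditions on $s$ become $s>1$, $\delta>0$ and

$$2w\delta^2-b(s)\delta-\frac{8(1-w)s^2}{s-1}\ge0.$$

This quadratic in $\delta$ has exactly one positive root. So the conditions hold if and only if $\kappa=1+s+\delta$ is at least the expression in braces in (4), and (17) is strict if $\kappa$ is larger. That expression tends to infinity as $s\to1$ and as $s\to\infty$, so its minimum is attained. This proves the last statement. □

## 4. Worst-case objective functions

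We now turn a balanced triple into an objective function. The iterates will alternate between two directions in a plane. A third coordinate is used to place $z$ where the Hessian is the required matrix $B$. Put $U=\mathrm{diag}(-1,1,-1)$ and $c=(\kappa+1)/2$.

**Lemma 4.1.** *Let $\rho_1<r\le\rho$. There are a unit vector $d=(1,\tau,0)/\sqrt{1+\tau^2}$ with $\tau>0$ and matrices $A,B,H\in\mathcal M_\kappa$ of order three such that, with $T$ given by (10),*

$$Ae_3=Be_3=He_3=ce_3,\qquad Hd=Ad,\qquad UHU=H,\qquad Td=rUd. \tag{21}$$

*If $r<\rho$, the three matrices can be chosen with spectra in $(1,\kappa)$.*

*Proof.* Take the triple from Lemma 3.3(ii). By Lemma 3.3(i) we can write it in the form (18). By balance, the first coordinate of $q=Qx$ is zero. Put $H=\kappa I-qq^T/\langle q,x\rangle$, or $H=\kappa I$ if $q=0$. Then $H$ is diagonal and $Hx=Ax$. The Cauchy–Schwarz inequality for $Q\succeq0$ gives $A\preceq H\preceq\kappa I$.

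If $r<\rho$, we have $\Gamma>0$. In this case we replace $A$ and $H$ by $(1-t)A+tcI$ and $(1-t)H+tcI$, with $t>0$ so small that $\Gamma$ stays positive. In both cases Lemma 2.2 supplies $B$. Finally, we append the diagonal entry $c$ to each matrix. □

Define four distinct unit vectors and four symmetric matrices by

$$(d_1,d_2,d_3,d_4)=(d,Ud,e_3,-e_3),\qquad W_1=A-H,\quad W_2=UW_1U,\quad W_3=B-H,\quad W_4=UW_3U.$$

By (21), $W_jd_j=0$ and $H+W_j\in\mathcal M_\kappa$. We change the Hessian from $H$ to $H+W_j$ near each ray through $d_j$, using a variant of the usual logarithmic cut-off. Let $\chi:[0,\infty)\to[0,1]$ be a $C^3$ piecewise polynomial, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For a positive integer $N$ put $\varphi_N(0)=0$ and

$$\varphi_N(x)=\frac12\sum_{j=1}^4\chi\big(\vartheta_j(x)^{1/N}\big)\langle W_jx,x\rangle,\qquad \vartheta_j(x)=\Big\|\frac{x}{\|x\|}-d_j\Big\|.$$

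**Lemma 4.2.** *For large $N$, the function $\varphi_N$ is semialgebraic, $U$-invariant, positively homogeneous of degree two, and $C^3$ away from $0$. It equals $\frac12\langle W_jx,x\rangle$ where $\vartheta_j(x)<4^{-N}$. Uniformly in $x\ne0$,*

$$\varphi_N(x)=O(2^{-N})\|x\|^2,\qquad \|\nabla\varphi_N(x)\|=O(2^{-N})\|x\|,\qquad \nabla^2\varphi_N(x)=\theta W_j+O(1/N), \tag{22}$$

*where $j$ and $\theta\in[0,1]$ depend on $x$ and $N$.*

*Proof.* The $j$-th term vanishes where $\vartheta_j\ge2^{-N}$. So for large $N$ the four terms have disjoint supports in $R^3\setminus\{0\}$, and only (22) needs proof. By homogeneity, let $\|x\|=1$ and $4^{-N}\le\vartheta:=\vartheta_j(x)\le2^{-N}$; the other cases are immediate from $W_jd_j=0$. The same identity gives $W_jx=O(\vartheta)$ and $\langle W_jx,x\rangle=O(\vartheta^2)$. Moreover, $\nabla\vartheta_j=O(1)$ and $\nabla^2\vartheta_j=O(1/\vartheta)$. Hence the gradient of $\chi(\vartheta_j^{1/N})$ is $O(N^{-1}\vartheta^{-1})$ and its Hessian is $O(N^{-1}\vartheta^{-2})$. The product rule gives (22). □

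**Theorem 4.3.** *Let $0<w\le1/2$, $\kappa>1$ and $0<r<\rho(\kappa,w)$. There is a semialgebraic $f\in\mathcal F_\kappa$ of at most three variables, which is $C^3$ away from $x^*=0$ and has a strongly semismooth gradient, with the following property. For some nonempty open cone $\mathcal C$ and some $\delta>0$,*

$$x^+\in\mathcal C\quad\text{and}\quad\|x^+\|\ge r\|x\|\qquad\text{for all }x\in\mathcal C\cap S(0,\delta). \tag{23}$$

*All matrices used in these steps are ordinary Hessians of $f$.*

*Proof.* If $\rho=\rho_1$, take $n=1$ and

$$f(x)=\tfrac12x^2+\tfrac13x^3+\tfrac\Delta2(\max\{0,x\})^2. \tag{24}$$

For small $x<0$ we have $z=x^2/(1+2x)>0$, while all other nodes are negative. So the matrix in (3) is $1+w\Delta+O(|x|)$, and $x^+=\rho_1x+O(x^2)$. This gives (23) with $\mathcal C=(-\infty,0)$.

Now let $\rho>\rho_1$. Apply Lemma 4.1 with a ratio $r_0$ such that $\max\{r,\rho_1\}<r_0<\rho$, and put

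$$f(x)=\tfrac12\langle Hx,x\rangle+\varphi_N(x)+g(x),\qquad g(x)=x_1x_2x_3.$$

The spectra of $H$ and $H+W_j$ lie in $(1,\kappa)$. By (22), we can fix $N$ so large that (6) holds with $\mu=1$. Euler's identity gives $JF(x)x-F(x)=\nabla g(x)=O(\|x\|^2)$ for $x\neq0$. By homogeneity, $F$ is directionally differentiable at $0$. So $F$ is strongly semismooth and $f\in\mathcal F_\kappa$.

For small $x$ with direction close to $d$ we have $F(x)=Ax+\nabla g(x)$, and therefore

$$z=A^{-1}\nabla g(x)+O(\|x\|^3).$$

The vector $A^{-1}\nabla g(d)$ is a positive multiple of $e_3$. Hence, for small $x$ in a sufficiently narrow cone about $d$, we have $z\ne0$ and $\vartheta_3(z)<4^{-N}$, while $\vartheta_1<4^{-N}$ at all other nodes. Thus $V_z=B+O(\|x\|)$ and $V_i=A+O(\|x\|)$, so

$$Ux^+=UTx+O(\|x\|^2).$$

By (21), $UTd=r_0d$ and $UTe_3=0$. By Lemma 3.3(i), the determinant of the leading $2\times2$ block of $UT$ has modulus at most $\rho_1^2$. So the remaining eigenvalue has modulus at most $\rho_1^2/r_0<r_0$. Lemma 2.3, applied to $\Psi(x)=Ux^+$, gives a cone $\mathcal C_1$. Since $f(Ux)=f(x)$, the step commutes with $U$, and (23) holds for $\mathcal C=\mathcal C_1\cup U\mathcal C_1$. □

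We can now prove the main result.

**Theorem 4.4.** *Let $0<w\le1/2$ and $\kappa>1$. The method (3) is locally convergent for every $f\in\mathcal F_\kappa$ if and only if $\kappa<\kappa^*(w)$. More precisely:*

*(i) If $\kappa<\kappa^*(w)$, then the supremum of $\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}$, over all $f\in\mathcal F_\kappa$ and all sequences generated by (3) which converge to $x^*$, equals $\rho(\kappa,w)\in(0,1)$.*

*(ii) If $\kappa\ge\kappa^*(w)$, then there is $f\in\mathcal F_\kappa$ on $R^3$, with a semismooth gradient, for which (3) has cycles of period two in every neighborhood of $x^*$. All matrices used in these cycles are ordinary Hessians.*

*Proof.* Let $\kappa<\kappa^*(w)$. Then $\rho<1$ by Theorem 3.7. Theorem 3.5 gives local convergence and the upper bound in (i). For $r<\rho$, take the function from Theorem 4.3 and a small starting point in $\mathcal C$. By (15) the iterates stay in $S(0,\delta)$, so $\|x^{(k)}\|\ge r^k\|x^{(0)}\|$ for all $k$. This proves (i).

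Let $\kappa\ge\kappa^*(w)$. Then $\rho\ge1$, and we apply Lemma 4.1 with $r=1$. Put $\sigma=1-t_\ell>0$ and $J=\{td:\sigma\le t\le1\}$. Choose a smooth function $\eta:(0,\infty)\to[0,1]$ with compact support, equal to $1$ near $[\sigma,1]$. Choose also a smooth function $\xi_0$ with compact support in $\{x\in R^3:x_1>0\}$, equal to $1$ near $J$, and put $\xi(x)=\xi_0(x)-\xi_0(Ux)$. With $\varepsilon_1=1$ and $\varepsilon_{N+1}=5^{-N}\varepsilon_N$, define $f(0)=0$ and

$$f(x)=\tfrac12\langle Hx,x\rangle+\sum_{N\ge N_0}f_N(x),\qquad f_N(x)=\eta\Big(\frac{\|x\|}{\varepsilon_N}\Big)\varphi_N(x)-c\,\varepsilon_{N+1}x_3\,\xi\Big(\frac x{\varepsilon_N}\Big).$$

This function is $U$-invariant. Each $f_N$ is supported in a shell on which $\|x\|$ is comparable to $\varepsilon_N$, and for large $N_0$ these shells are disjoint. By (22), on the $N$-th shell

$$\|\nabla f_N(x)\|=O(2^{-N})\|x\|,\qquad \nabla^2f_N(x)=\eta(\|x\|/\varepsilon_N)\nabla^2\varphi_N(x)+O(2^{-N}).$$

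Since $\nabla^2\varphi_N(x)x=\nabla\varphi_N(x)$, both $F(x)$ and $JF(x)x$ are equal to $Hx+o(\|x\|)$. The Hessian of $f$ is bounded, and its limits at $0$ have the form $H+\theta W_j$ with $\theta\in[0,1]$, so they belong to $\mathcal M_\kappa$. Hence $F$ is semismooth and $f\in\mathcal F_\kappa$.

Let $N$ be large and start from $x=\varepsilon_Nd-\varepsilon_{N+1}e_3$. All points $y$ within distance $2\varepsilon_{N+1}$ of $\varepsilon_NJ$ satisfy $\vartheta_1(y)=O(5^{-N})<4^{-N}$. At these points

$$F(y)=Ay-c\,\varepsilon_{N+1}e_3.$$

Therefore $V_x=A$ and $z=\varepsilon_{N+1}e_3$. The nodes with $t_i<1$ are within distance $\varepsilon_{N+1}$ of $\varepsilon_NJ$, so $V_i=A$. The point $z$ lies in the next shell, and $f(y)=\frac12\langle By,y\rangle$ near it, so $V_z=B$. By (21),

$$x^+=Tx+\varepsilon_{N+1}e_3=\varepsilon_NUd+\varepsilon_{N+1}e_3=Ux.$$

By symmetry, the next step returns to $x$. This proves (ii). □

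## 5. Examples and conclusions

**Example 1.** For the trapezoidal rule, (4) reduces to

$$\kappa^*(1/2)=\min_{s>1}\Big\{s+\frac12+\sqrt{\frac14+\frac{4s^2}{s-1}}\Big\}.$$

Table 1 gives rounded values of (4) for four closed Newton–Cotes rules. The last column shows the value $\kappa=(\sqrt\gamma+\sqrt{\gamma+1})^2$ at which the one-step bound $\rho_2$ reaches $1$. An analysis based only on the Euclidean error would stop at this smaller value.

Table 1
Thresholds for local convergence

| rule | $w$ | minimizing $s$ | $\kappa^*(w)$ | $\kappa$ with $\rho_2=1$ |
|---|---|---|---|---|
| trapezoidal | $1/2$ | 1.6 | 6.259 | 5.828 |
| Simpson | $1/6$ | 2.5 | 23.08 | 21.95 |
| three-eighths | $1/8$ | 2.6 | 31.19 | 29.97 |
| Boole | $7/90$ | 2.7 | 50.73 | 49.41 |

Since $\rho\le\rho_2$, we have $\kappa^*(w)>4\gamma$. Together with the choice $s=3$ in (4), this shows that $w\kappa^*(w)\to4$ as $w\to0$.

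**Example 2.** Instability also occurs for much simpler functions than those of Section 4. Consider the local minimizer $x^*=0$ of

$$h(x)=\tfrac12\|x\|^2+\tfrac92(x_1+x_2+x_3)^2+g(x),\qquad g(x)=x_1^2x_2+x_2^2x_3+x_3^2x_1,$$

subject to $x_i\le0$, $i=1,2,3$. The multipliers are zero, and $H=\nabla^2h(0)$ has eigenvalues $1,1,28$. The augmented Lagrangian with these multipliers is

$$f(x)=h(x)+\frac C2\sum_{i=1}^3(\max\{0,x_i\})^2.$$

By Proposition 3.2, the classic and midpoint methods are locally quadratically convergent for every $C>0$. We show that, *for every sufficiently large $C$, the trapezoidal iterates from all small starting points in some open cone satisfy $\|x^{(k+1)}\|\ge1.4\|x^{(k)}\|$ until they leave a fixed ball about $x^*$.*

If $x$ has the signs $(+,-,-)$ and $z$ has the signs $(-,+,-)$, then $x^+=T_Cx+O(\|x\|^2)$, where

$$T_C=(A+B)^{-1}(B-A),\qquad A=H+Ce_1e_1^T,\qquad B=H+Ce_2e_2^T.$$

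As $C\to\infty$, we have $T_Cx\to(-x_1,\,x_2,\,0.9(x_1-x_2))$. The function $f$ is invariant under the shift $P(y_1,y_2,y_3)=(y_3,y_1,y_2)$. The limit of $PT_C$ has eigenvalues $3/2$, $-3/5$ and $0$, and its dominant eigenvector is $(9,-6,-4)$. So for large $C$ the matrix $PT_C$ has a simple dominant eigenvalue greater than $1.4$, with an eigenvector $d_C\to(9,-6,-4)$.

It remains to check the signs of $z=A^{-1}\nabla g(x)+O(\|x\|^3)$. Since $\nabla g(9,-6,-4)=(-92,129,-36)$, the vector $\zeta=A^{-1}\nabla g(d_C)$ satisfies

$$(C\zeta_1,\zeta_2,\zeta_3)\to\tfrac1{19}(-2585,\ 1614,\ -1521).$$

Hence, for fixed large $C$, both sign patterns hold for small $x$ in a cone about $d_C$. Lemma 2.3 with $\Psi(x)=Px^+$ and the invariance of $f$ prove the claim.

For the rules considered here, the worst-case local behaviour on $\mathcal F_\kappa$ is determined by the weight of the last node. The other nodes and the degree of exactness play no role in the threshold or in the linear rate. Any positive last weight can destroy superlinear convergence, already for the function (24). The guarantee of local convergence is lost exactly at $\kappa^*(w)$.

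These are worst-case statements, and they do not conflict with fast convergence when $f$ is $C^2$ near its minimizer. When the Hessian may jump there, a rule with $w=0$ is the safe choice. The midpoint rule and the Radau rule with nodes $0$ and $2/3$ both have this property, and they need two matrices per step, like the trapezoidal rule. We have not treated negative weights or damped steps, and we have not decided whether the threshold is larger for functions of two variables.
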